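# Nearly stationary policies for reinforcement learning with high dimensional reward

Claude

*Autonomous unpublished manuscript*

## Abstract

A stationary policy suffices to maximize an expected return. For a general utility of the return distribution, however, an optimal policy may have to revise its decision rule at every step. This paper determines when a bounded number of revisions is enough. For rewards in the unit ball of a Banach space, we prove that a number depending only on the accuracy approximates every attainable return distribution, uniformly over state spaces and discount factors, if and only if the space is superreflexive. In infinite dimensions the optimal exponent is given by the martingale type, and in Hilbert space $m$ revisions leave a Wasserstein error of exact order $m^{-1/2}$. For a general bounded reward set, the criterion is finiteness of the sequential fat-shattering dimension. The construction also yields a polynomial-time approximation scheme for policy search in every superreflexive space, with an exponent free of the dimension and the horizon.

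## 1 Introduction

The outcome of a sequential decision is often a vector, a curve or an image, and its mean is seldom all that matters. A treatment may be judged by several endpoints jointly, or by its cumulative effect on a brain scan. Distributional reinforcement learning [1] addresses such goals by working with the whole law of the return.

Lee and Kosorok [2] developed this approach for rewards in a separable Banach space. They proved that the distributional Bellman operator is a Wasserstein contraction and that returns have finite-dimensional approximations. They then proposed to maximize a general utility by evaluating a list of stationary policies on a grid. Two obstacles remain. Stationary policies need not be close to optimal [3, 4, 5], and the grid is exponential in the approximating dimension.

The established remedy for the first obstacle is to add the accumulated reward to the state [6, 7]. The resulting decision rule can change at every step, and the added variable has the dimension of the reward. Finite-memory policies are available for scalar discounted sums [8]. For vector rewards, the approximation algorithm of Peng, Tian and Fain [9] is exponential in the dimension, and exact optimization is NP-hard [5]. The dimension-free rates of [10] concern the evaluation of a fixed policy.

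We ask how many times a stationary rule must be revised in order to imitate an arbitrary policy. In a clinical study, this is the number of times that a patient's treatment rule is rewritten in the light of past outcomes. We show that the answer is governed by the geometry of the reward set, and we characterize the sets for which it stays bounded as the horizon and the state space grow. We know of no earlier bound or characterization of this kind.

Several of our tools are borrowed:

- Replacing an average by a few of its terms is Maurey's method [11], which Barman [12] used for approximation algorithms.
- Random switching times appear in [13, 14], and matching occupation measures is classical [15, 16].
- Our symmetrization follows the analysis of adversarial sampling by Alon et al. [17].
- Shattered trees come from online learning [18, 19], and the compression in Section 4.4 is the merge-and-reduce scheme [20].

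The new steps are the reduction of distributional control to $m$ geometric clocks, and a decision process that makes the errors of any rarely revised policy accumulate along a shattered tree.

Section 2 fixes the notation. Section 3 states the three main theorems and the algorithms, and Section 4 contains the proofs. Section 5 works through three reward spaces, and Section 6 discusses what remains open.

## 2 Setting

Let $(\mathbb B,\|\cdot\|)$ be a nonzero separable real Banach space. A Markov decision process (MDP) consists of Borel state and action spaces, an initial state, a discount factor $\gamma\in[0,1)$, and a kernel $P(\cdot\mid s,a)$ for the reward and the next state. At time $t$ the agent is in state $S_t$, takes action $A_t$, and observes $R_t$ and $S_{t+1}$.

A policy may use the whole history and private randomization. We write $\mathcal F_t$ for the information available when $A_t$ is chosen. So that all horizons are on one scale, we normalize the return:
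$$Z^\pi=(1-\gamma)\sum_{t\ge0}\gamma^tR_t .$$

**Assumption 1.** The rewards lie in a closed, convex, symmetric set $K\subset\mathbb B$ with $\sup_{v\in K}\|v\|=1$.

Any bounded, nonzero set of rewards satisfies this after we take its closed symmetric convex hull and rescale.

A policy has *at most $m$ revisions* if it draws $A_t$ from $\kappa(\cdot\mid S_t,\theta_t)$, where $\kappa$ is a fixed kernel, $\theta_t$ is an $\mathcal F_t$-measurable element of a Borel space, and $\theta_t\ne\theta_{t-1}$ for at most $m$ values of $t$. Both the timing and the content of a revision may depend on the entire history. Let $\Pi_m$ denote this class. The quantity we study is
$$\Delta_K(m)=\sup_{\text{MDP}}\ \sup_{\pi}\ \inf_{\pi'\in\Pi_m}W_1\big(Z^\pi,Z^{\pi'}\big).$$
Here $W_1$ is the 1-Wasserstein distance between laws, and the first supremum is over all MDPs with rewards in $K$.

Restricting to $\Pi_m$ therefore costs at most $\Delta_K(m)$ for every utility $\phi$ that is 1-Lipschitz in $W_1$. This covers $\phi(Z)=E\,u(Z)$ for any 1-Lipschitz $u$, and it requires no convexity.

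A *tree* of depth $d$ is a sequence $v_1,\dots,v_d$ in which $v_j$ is a function of the signs $\sigma_1,\dots,\sigma_{j-1}\in\{-1,1\}$. Two measures of the size of $K$ are defined through trees [19].

(i) The *sequential Rademacher complexity* is
$$\tau_K(m)=\sup_v\frac1m E\Big\|\sum_{j=1}^m\sigma_jv_j\Big\|,$$
where $v$ ranges over $K$-valued trees and the signs are independent and fair.

(ii) A $K$-valued tree $v$ is *$\alpha$-shattered* if there is a real-valued tree $h$ such that, for each path $\sigma\in\{-1,1\}^d$, some $f_\sigma$ in the dual unit ball satisfies
$$\sigma_j\big(f_\sigma(v_j)-h_j\big)\ge\alpha,\qquad j=1,\dots,d. \tag{1}$$
Let $\alpha_K(d)$ be the supremum of the margins attainable at depth $d$; it is nonincreasing in $d$. Let $d_K(\alpha)$ be the supremum of the depths attainable with margin $\alpha$. This is the *sequential fat-shattering dimension*.

When $K$ is the unit ball we use the subscript $\mathbb B$. The space has *martingale type* $p\in[1,2]$ with constant $T$ if
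$$E\Big\|\sum_j\sigma_jv_j\Big\|^p\le T^p\sum_jE\|v_j\|^p$$
for all $\mathbb B$-valued trees. It has *Rademacher type* $p$ if this holds whenever the $v_j$ are constant. Let $p_M\le p_R$ be the suprema of the two kinds of type. The space is *superreflexive* if it has an equivalent uniformly convex norm. Throughout, $q$ denotes the conjugate exponent, so that $1/q=1-1/p$.

## 3 Method

### 3.1 Approximation of value distributions by nearly stationary policies

Our main theorem bounds $\Delta_K$ from both sides for every reward set. It is proved in Sections 4.1–4.3.

**Theorem 3.1.** *Under Assumption 1, for every $m\ge1$,*
$$\frac1{70}\,\alpha_K(4m)\le\Delta_K(m)\le12\,\tau_K(m). \tag{2}$$
*The upper bound is achieved with revision times whose law does not depend on the policy being imitated. The lower bound holds already for finite MDPs with two actions and a single 1-Lipschitz expected utility. Moreover:*

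*(i) $\Delta_K(m)\to0$ if and only if $d_K(\alpha)<\infty$ for all $\alpha>0$, and this holds if and only if $\tau_K(m)\to0$.*

*(ii) If $\Delta_K(m)=O(m^{-\rho})$ with $0<\rho\le1/2$, then $\tau_K(m)=O(m^{-\rho}\log^{3/2}m)$.*

By (ii), the upper bound has the correct exponent at every rate down to $m^{-1/2}$. For unit balls the theorem becomes a dichotomy.

**Theorem 3.2.**

*(i) If $\mathbb B$ is superreflexive, then $\Delta_{\mathbb B}(m)\le12Tm^{-1/q}$ for some $q<\infty$, where $T$ is the corresponding martingale type constant. Otherwise $\Delta_{\mathbb B}(m)\ge1/140$ for every $m$.*

*(ii) If $\mathbb B$ is infinite-dimensional, then*
$$\sup\{\rho\ge0:\Delta_{\mathbb B}(m)=O(m^{-\rho})\}=1-1/p_M .$$

*(iii) If $\mathbb B$ is infinite-dimensional, then $\Delta_{\mathbb B}(m)\ge m^{-(1-1/p_R)}/140$ for every $m$. In particular, for infinite-dimensional $L_r$ with $1<r<\infty$, $\Delta_{\mathbb B}(m)$ has exact order $m^{-(1-1/\min(r,2))}$.*

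There are nonreflexive spaces of Rademacher type 2 [21]. In such a space, averages of bounded independent rewards concentrate at the Euclidean rate, and yet no fixed number of revisions gives small error.

### 3.2 Algorithm based on geometric clocks

The agent carries $m$ independent clocks. After each reward, each clock that has not yet rung does so with probability $1-\gamma$ and records that reward. The ringing times thus satisfy $P(T_i=t)=(1-\gamma)\gamma^t$. Define
$$N_t=\#\{i:T_i\ge t\},\qquad Y_t=\frac1m\sum_{i:T_i<t}R_{T_i},\qquad Y=\frac1m\sum_{i=1}^mR_{T_i}.$$
A *clock policy* chooses its action from $(S_t,N_t,Y_t)$. It belongs to $\Pi_m$, with $\theta_t=(N_t,Y_t)$.

> **Algorithm 1: Execution of a clock policy**
>
> **Require:** $m$ and rules $\kappa(\cdot\mid s,N,y)$.
>
> Set $N\gets m$ and $y\gets0$. At each step:
> 1. Draw $a\sim\kappa(\cdot\mid s,N,y)$, and observe the reward $r$ and the next state.
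> 2. Draw $k\sim\mathrm{Binomial}(N,1-\gamma)$.
> 3. Set $N\gets N-k$ and $y\gets y+kr/m$.

To maximize $E\,u(Z)$, we maximize $E\,u(Y)$ in its place.

> **Algorithm 2: Policy search**
>
> **Require:** a finite MDP, known or estimated, a function $u$, and $m$.
> 1. Set $V(s,0,y)=u(y)$.
> 2. Over the reachable triples with $N\ge1$, solve by linear programming
> $$V(s,N,y)=\max_a\sum_{k=0}^N\binom Nk(1-\gamma)^k\gamma^{N-k}\,E\big[V(S',N-k,y+kR/m)\mid s,a\big].$$
>
> **Return:** a maximizing action for each triple.

For fixed $(N,y)$, this is an ordinary Bellman equation in $s$ with discount factor $\gamma^N$. No grid is needed.

To measure the cost, suppose that the rewards take $n\ge2$ listed values in the unit ball. Suppose also that $\gamma$ and the transition probabilities are rational, and let $I$ be the bit length of the MDP. We assume an oracle that evaluates $u$ and the norm at rational combinations of the listed vectors, to a requested accuracy.

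A *controller* is a policy with finitely many memory states. It acts on the basis of the current state and its memory, and it updates the memory, possibly at random, from the latest transition. It is *$\varepsilon$-optimal* if its expected utility is within $\varepsilon$ of the supremum over all policies.

**Theorem 3.3.** *Let $u$ be 1-Lipschitz and $0<\varepsilon<1$. The constants in (i) and (ii) depend only on $p$ and $T$.*

*(i) If $\mathbb B$ has martingale type $p>1$, Algorithm 2 finds an $\varepsilon$-optimal controller in time $\mathrm{poly}(I)\,n^{O(\varepsilon^{-q})}$.*

*(ii) If $\mathbb B$ has Rademacher type $p>1$, such a controller can be found in time $\mathrm{poly}(I)\,n^{O(\varepsilon^{-q}L^{q+1})}$, where $L=\log(2+\varepsilon^{-1}\log n)$.*

*(iii) Let $\mathbb B$ be infinite-dimensional and $p=p_R$. Let $k\ge1$ and $D\ge16$ be integers, and let $\varepsilon<k^{-1/q}/64$. There are MDPs of size $\mathrm{poly}(kD)$ with $n\le2kD+1$ for which the following hold:*

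- *Every $\varepsilon$-optimal controller for $u(z)=-\|z\|$ has more than $D^{k/4}/2$ memory states.*
- *Every algorithm with expected loss at most $\varepsilon$ for all 1-Lipschitz $u$ needs more than $D^{k/4}/2-1$ evaluations of $u$ in the worst case.*

In Hilbert space the cost is therefore $n^{\Theta(\varepsilon^{-2})}$ once $n$ exceeds a fixed power of $1/\varepsilon$. If $p_R=1$, the cost is exponential in $n$ at constant accuracy. The number of revisions is thus governed by martingale type, while the running time is governed by Rademacher type.

**Remark 3.1.** Suppose that off-policy data give an estimated kernel on the same reward list, within total variation $\delta$ of $P$ at every $(s,a)$. Under any policy, the two processes can be coupled to agree through step $t$ with probability at least $1-(t+1)\delta$. Their returns then differ by at most $2\delta/(1-\gamma)$ in mean. Hence the controller computed from the estimate is $(\varepsilon+4\delta/(1-\gamma))$-optimal.

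## 4 Theory

### 4.1 Approximation by Clock Policies

We first show that $Y$ is close to $Z$, even under a policy that watches the clocks. We then show that clock policies attain every law of $Y$. In this subsection $K$ may be any closed convex symmetric subset of the unit ball that contains the rewards, until we turn to the proof of (2).

**Lemma 4.1.** *Let $(\mathcal H_j)$ be a filtration. Suppose that $V_j$ is $K$-valued and $\mathcal H_{j-1}$-measurable, and that $e_j$ is $\mathcal H_j$-measurable and is a fair sign given $\mathcal H_{j-1}$. Then*
$$E\Big[\Big\|\sum_{j=1}^me_jV_j\Big\|\ \Big|\ \mathcal H_0\Big]\le m\,\tau_K(m).$$

*Proof.* Put $\Psi_0(z)=\|z\|$ and
$$\Psi_{k+1}(z)=\sup_{v\in K}\tfrac12\{\Psi_k(z+v)+\Psi_k(z-v)\}.$$
By induction, $\Psi_k$ is 1-Lipschitz, and $\Psi_k(z)$ is the supremum of $E\|z+\sum_{j\le k}\sigma_jv_j\|$ over $K$-valued trees. In particular $\Psi_m(0)=m\tau_K(m)$. The recursion makes $\Psi_{m-j}(\sum_{i\le j}e_iV_i)$, $0\le j\le m$, a supermartingale, and the claim follows. ∎

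**Lemma 4.2.** *Under every policy, including those that observe which clocks have rung before the current step,*
$$E\|Y-Z\|\le3\tau_K(m)+2/\sqrt m .$$

*Proof.* Let $b_{t,i}$ be independent Bernoulli$(1-\gamma)$ variables. Take $T_i=\min\{t:b_{t,i}=1\}$ and $I_{t,i}=1\{T_i\ge t\}$. Then
$$Y-Z=\frac Mm+(1-\gamma)\sum_t\Big(\frac{N_t}m-\gamma^t\Big)R_t,\qquad M=\sum_{t,i}I_{t,i}\big(b_{t,i}-(1-\gamma)\big)R_t .$$
Since $N_t\sim\mathrm{Binomial}(m,\gamma^t)$, the second term has expected norm at most
$$(1-\gamma)\sum_t\frac{\gamma^{t/2}}{\sqrt m}=\frac{1+\sqrt\gamma}{\sqrt m}\le\frac2{\sqrt m}.$$

To bound $M$, let $(b'_{t,i})$ be a copy of $(b_{t,i})$ that is independent of everything else. We have $E\sum_{t,i}I_{t,i}<\infty$, so Jensen's inequality in $b'$ gives
$$E\|M\|\le E\Big\|\sum_{t,i}I_{t,i}(b_{t,i}-b'_{t,i})R_t\Big\|. \tag{3}$$
Call $(t,i)$ *active* if $I_{t,i}=1$ and $b_{t,i}\ne b'_{t,i}$. Only active indices contribute to (3).

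At each time $t$, reveal the randomness in the following order. First reveal $A_t,R_t,S_{t+1}$. Then, for $i=1,\dots,m$, reveal whether $b_{t,i}\ne b'_{t,i}$, and afterwards reveal the two values. At an active index, $b_{t,i}-b'_{t,i}$ is a fair sign given everything revealed earlier.

Number the active indices $1,\dots,J$ in this order, and let $e_j$ and $V_j$ be their signs and rewards. For $j>J$, put $V_j=0$ and let $e_j$ be a fresh fair sign. Let $\mathcal H_{j-1}$ be the information revealed just before $e_j$. Then Lemma 4.1 applies, and $\{J\ge j\}\in\mathcal H_{j-1}$.

An active index with sign $+1$ rings a clock, so there are at most $m$ of them. Consequently
$$\tfrac12EJ=\sum_jP(J\ge j,\ e_j=1)\le m .$$
Split $\sum_je_jV_j$ into consecutive blocks of length $m$. Block $k\ge0$ vanishes outside the event $\{J>km\}\in\mathcal H_{km}$. Applying Lemma 4.1 to each block gives
$$E\|M\|\le m\tau_K(m)\sum_{k\ge0}P(J>km)=m\tau_K(m)\,E\lceil J/m\rceil\le3m\tau_K(m).\qquad∎$$

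**Lemma 4.3.** *For every policy $\pi$, there is a clock policy $\pi'$ under which $Y$ has the same law as under $\pi$.*

*Proof.* Run $\pi$ with independent clocks, and put $X_t=(S_t,N_t,Y_t)$. Given the past and $A_t$, the variable $X_{t+1}$ has law $Q(\cdot\mid X_t,A_t)$ for a fixed kernel $Q$. Call a triple *live* if $N>0$, and define
$$\nu(dx,da)=\sum_{t\ge0}P^\pi(X_t\text{ is live},\ X_t\in dx,\ A_t\in da).$$
This measure has mass at most $m/(1-\gamma)$. Disintegrate it as $\nu_X(dx)\kappa(da\mid x)$. Let $\pi'$ use $\kappa(\cdot\mid X_t)$ at live triples and a fixed rule afterwards, and define $\nu'$ from $\pi'$ in the same way.

Let $Q_\kappa(\cdot\mid x)$ be the restriction of $\int Q(\cdot\mid x,a)\kappa(da\mid x)$ to live triples. Both $\nu_X$ and $\nu'_X$ solve
$$\mu=\delta_{X_0}+\mu Q_\kappa .$$
All remaining clocks ring at the next step with probability at least $(1-\gamma)^m$. Hence $Q_\kappa$ has mass at most $1-(1-\gamma)^m<1$, and the equation has only one finite solution. It follows that $\nu'=\nu$.

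Under either policy, the law of the first triple that is not live is the restriction of $\nu Q$ to $\{N=0\}$. The last coordinate of that triple is $Y$. ∎

*Proof of the upper bound in (2).* Constant trees and Khintchine's inequality give $\tau_K(m)\ge1/\sqrt{2m}$ under Assumption 1. Lemma 4.2 therefore yields
$$E\|Y-Z\|\le6\tau_K(m). \tag{4}$$
Apply (4) under $\pi$ and under the policy $\pi'$ of Lemma 4.3. The triangle inequality through the common law of $Y$ gives $W_1(Z^\pi,Z^{\pi'})\le12\tau_K(m)$. ∎

### 4.2 Lower Bound from Shattered Trees

In the following MDP the agent must cancel random rewards that the state does not remember. The environment cannot know whether the agent has erred, since anything in the state is visible to a stationary rule. However, the agent's action determines the sign that an error would have. The environment uses that sign to move down the tree, so that a single functional detects all the errors together.

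*Proof of the lower bound in (2).* Let $d=4m$, and let $v,h,(f_\sigma)$ satisfy (1) with $\alpha>0$. Each node has paths through both of its children, so (1) implies $v_j\ne0$ and $|h_j|\le1$. Choose $w\in K$ with $\|w\|=1/2$, and set
$$\gamma=1-\frac1{32d},\qquad g=\gamma^{2d}\ge\frac{15}{16}.$$

**The process.** The actions are $\pm1$, and there are $d$ rounds of two steps each. In round $j$, the state holds the time and the earlier decisions $a_1,\dots,a_{j-1}$. We evaluate $v_j$ and $h_j$ at these decisions.

- At time $t=2j-2$ the action has no effect. The reward is $-\gamma^{2d-t}x_jv_j$, where $x_j$ is a fresh fair sign. The next state does not contain $x_j$.
- At time $t=2j-1$ the agent chooses $a_j$ and receives $\gamma^{2d-t}a_jv_j$.

Put $H=\sum_ja_jh_j\in[-d,d]$. After the last round, the process enters an absorbing state $\xi\in\{0,1\}$, with
$$P(\xi=1\mid\text{past})=\frac12-\frac H{2d}.$$
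From then on the reward is $\xi w$. All rewards lie in $K$, and
$$Z=g\Big(\frac W{32d}+\xi w\Big),\qquad W=\sum_{j=1}^d(a_j-x_j)v_j,\qquad\Big\|\frac W{32d}\Big\|\le\frac1{16}.$$

**The utility.** Define
$$u_0(z)=-\min\{\|z\|,\ \tfrac1{16}+\|z-w\|\},\qquad u(z)=g\,u_0(z/g).$$
Both functions are 1-Lipschitz. If $\|x\|\le1/16$, then $\|x+w\|\ge7/16$, and so $u_0(x+\xi w)=-\|x\|-\xi/16$ for both values of $\xi$. Hence, under every policy,
$$E\,u(Z)=-\frac g{32}-\frac g{32d}\,E\big[\|W\|-H\big]. \tag{5}$$

**An unrestricted policy.** The observed reward reveals $x_j$, so the agent can play $a_j=x_j$. Then $W=0$. Also $EH=\sum_jE[x_jh_j]=0$, because $h_j$ is determined before $x_j$ is drawn. This policy has value $-g/32$.

**A policy in $\Pi_m$.** Let $F=\#\{j:a_j\ne x_j\}$. The difference $a_j-x_j$ equals $2a_j$ at an error and zero otherwise. Applying (1) along the path $a$ gives
$$\|W\|\ge f_a(W)=\sum_j(a_j-x_j)\big(f_a(v_j)-h_j\big)+\sum_j(a_j-x_j)h_j\ge2\alpha F+H-\sum_jx_jh_j .$$
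The last sum again has mean zero, so $E[\|W\|-H]\ge2\alpha\,EF$.

It remains to bound $EF$. The pair $(S_{2j-1},\theta_{2j-2})$ is $\mathcal F_{2j-2}$-measurable, and so it is independent of $x_j$. Therefore
$$\begin{aligned}P(a_j=x_j)&=E\,\kappa(x_j\mid S_{2j-1},\theta_{2j-1})\\&\le P(\theta_{2j-1}\ne\theta_{2j-2})+E\,\kappa(x_j\mid S_{2j-1},\theta_{2j-2})\\&=P(\theta_{2j-1}\ne\theta_{2j-2})+\tfrac12 .\end{aligned}$$
Summing over $j$ gives $EF\ge d/2-m=d/4$.

By (5), every policy in $\Pi_m$ falls short of the unrestricted policy by at least $g\alpha/64\ge\alpha/70$. Since $u$ is 1-Lipschitz, the same quantity bounds the $W_1$ distance from below. Taking the supremum over $\alpha$ completes the proof. ∎

The time is part of the state in this MDP. The lower bound therefore persists when time-dependent Markov rules are allowed between revisions.

### 4.3 Characterization in Banach Spaces

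We will use the following published results, in which $C$ and $c$ are universal constants.

**Theorem 4.4.**

*(a) (Rakhlin, Sridharan and Tewari [19].) For $0<\eta<1$,*
$$\tau_K(m)\le C\Big(\eta+\frac1{\sqrt m}\int_\eta^1\sqrt{d_K(\beta/2)\log(2em/\beta)}\,d\beta\Big).$$

*(b) (Pisier [22]; see also [23].) The space $\mathbb B$ is superreflexive if and only if $p_M>1$. If $\tau_{\mathbb B}(m)=O(m^{-\rho})$ with $0<\rho\le1/2$, then $\mathbb B$ has martingale type $p$ whenever $1-1/p<\rho$. The space $L_r$, $1<r<\infty$, has martingale type $\min(r,2)$.*

*(c) (James [24].) If $\mathbb B$ is not superreflexive, then for all $N$ and $0<\lambda<1$ there are $y_1,\dots,y_N$ in the unit ball and $f_1,\dots,f_N$ in the dual unit ball with $f_k(y_i)=\lambda1\{k\le i\}$.*

*(d) (Maurey and Pisier [25].) If $\mathbb B$ is infinite-dimensional and $p=p_R$, then for all $d$ and $0<\lambda<1$ there are $z_1,\dots,z_d\in\mathbb B$ such that, for all $t\in\mathbb R^d$,*
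$$\lambda\|t\|_p\le\Big\|\sum_jt_jz_j\Big\|\le\|t\|_p .$$

*(e) (Alon, Ben-David, Cesa-Bianchi and Haussler [26].) A class of $[-1,1]$-valued functions on $n$ points contains an $\eta$-net in the supremum norm whose log-cardinality is at most $C(1+k)\log^2(2n/\eta)$. Here $k$ is the largest number of points that the class shatters with margin $c\eta$, in the sense of (1) with constant $v_j$ and $h_j$.*

*Proof of Theorem 3.1(i) and (ii).* By (2), $\tau_K\to0$ implies $\Delta_K\to0$. This in turn implies $\alpha_K\to0$, so that $d_K$ is finite at every scale. If $d_K$ is finite at every scale, then (a) gives $\limsup_m\tau_K(m)\le C\eta$ for each $\eta$. This proves (i).

Under the hypothesis of (ii), the lower bound in (2) gives $d_K(\beta)=O(\beta^{-1/\rho})$. Take $\eta=m^{-\rho}$ in (a), and use
$$\int_\eta^1\beta^{-1/(2\rho)}\,d\beta=O(m^{1/2-\rho}\log m).\qquad∎$$

*Proof of Theorem 3.2.* Martingale type $p$ gives $\tau_{\mathbb B}(m)\le Tm^{-1/q}$. Together with (2) and (b), this proves the first assertion of (i) and the inequality "$\ge$" in (ii).

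Suppose that $\mathbb B$ is not superreflexive, and apply (c) with $N=2^d$. We build a tree by binary search on $\{1,\dots,2^d\}$. At a node with current interval $U$, let $i$ be the last index in the left half of $U$, and set $v_j=y_i$ and $h_j=\lambda/2$. The sign $+1$ leads to the left half and $-1$ to the right half. If a path ends at $k$, then $f_k$ satisfies (1) with margin $\lambda/2$. Thus $\alpha_{\mathbb B}(d)\ge1/2$ for all $d$, and (2) completes the proof of (i).

For (iii), take the vectors in (d) and put $v_j=z_j$ and $h_j=0$. By Hölder's inequality, the functional
$$\sum_jt_jz_j\longmapsto\lambda d^{-1/q}\sum_j\sigma_jt_j$$
has norm at most one. It extends to $\mathbb B$ by the Hahn–Banach theorem. Hence $\alpha_{\mathbb B}(d)\ge d^{-1/q}$, and (2) gives
$$\Delta_{\mathbb B}(m)\ge(4m)^{-1/q}/70\ge m^{-1/q}/140 .$$
Infinite-dimensional $L_r$ has $p_R=\min(r,2)$, so by (b) the two bounds have the same order there.

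Finally, suppose that $\mathbb B$ is infinite-dimensional and $\Delta_{\mathbb B}(m)=O(m^{-\rho})$ with $\rho>0$. Part (iii) forces $\rho\le1/2$. Theorem 3.1(ii) then gives $\tau_{\mathbb B}(m)=O(m^{-\rho'})$ for every $\rho'<\rho$. By (b), $1-1/p_M\ge\rho$, which completes the proof of (ii). ∎

### 4.4 Complexity of Policy Search

*Proof of Theorem 3.3(i).* We begin with a reduction that also serves for (ii). Suppose that a memory with $J$ states is updated only when clocks ring, and that it counts the rings. Suppose that its final state determines a vector $\hat Y$ with
$$E\|\hat Y-Z\|\le\varepsilon/3\quad\text{under every policy that may observe the clocks.} \tag{6}$$
Append this memory to the state, and pay $u(\hat Y)$, evaluated to accuracy $\varepsilon/6$, when the last clock rings.

The result is a finite MDP that terminates under every policy. Its transition probabilities have bit length polynomial in $I$ and $m$. Linear programming therefore finds an optimal stationary policy in time $\mathrm{poly}(I,J,m,1/\varepsilon)$ [16]. Every policy of the original MDP is available in the augmented one. By (6), the resulting controller loses at most $2(\varepsilon/3+\varepsilon/6)=\varepsilon$.

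For (i), let the memory be the multiset of recorded rewards, so that $J\le(n+1)^m$ and $\hat Y=Y$. By (4), condition (6) holds with $m=\lceil(18T/\varepsilon)^q\rceil$. ∎

*Proof of Theorem 3.3(ii).* We use more clocks and compress their records.

**The number of clocks.** Let $K$ be the symmetric convex hull of the $n$ rewards. Suppose that $k$ of the rewards are shattered with margin $\beta$. Summing (1) over $j$ and averaging over $\sigma$ gives $\beta k\le Tk^{1/p}$, so $k\le(T/\beta)^q$.

By (e), the dual unit ball has an $\eta$-net $G$ on these rewards with
$$\log|G|=O\big(\eta^{-q}\log^2(2n/\eta)\big).$$
The set $G$ is also an $\eta$-net on $K$. The maximal form of the Azuma–Hoeffding inequality gives
$$\tau_K(m)\le\eta+\sqrt{2\log|G|/m}. \tag{7}$$
Take $\eta=\varepsilon/36$. Lemma 4.2 then gives $E\|Y-Z\|\le\varepsilon/6$ for all $m\ge m_0$, where
$$m_0=O\big(\varepsilon^{-q-2}\log^2(2n/\varepsilon)\big),\qquad m_0\ge2 .$$
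Set $\ell_0=\lceil\log_2m_0\rceil=O(L)$, $k=\lceil(9\ell_0T/\varepsilon)^q\rceil$ and $m=2^{\ell_0}k$.

**Compression.** Collect the records, one at a time, into blocks of size $k$ at level zero. Each entry of a level-$\ell$ block has weight $2^\ell$. Whenever two blocks $(r_i)$ and $(r'_i)$ are present at the same level $\ell$, choose signs with
$$\Big\|\sum_{i=1}^k\sigma_i(r_i-r_i')\Big\|\le3Tk^{1/p}.$$
The average over all signs is at most $2Tk^{1/p}$, so $2^k$ approximate norm evaluations find such a choice. Replace the two blocks by one block at level $\ell+1$, whose $i$th entry is $r_i$ if $\sigma_i=1$ and $r_i'$ otherwise.

This merge changes the weighted sum of the entries by $2^\ell\sum_i\sigma_i(r_i-r'_i)$. There are $2^{\ell_0-\ell-1}$ merges at level $\ell$. The average $\hat Y$ of the final block therefore satisfies
$$\|\hat Y-Y\|\le\frac1m\sum_{\ell<\ell_0}2^{\ell_0-1}\cdot3Tk^{1/p}=\tfrac32\ell_0Tk^{-1/q}\le\varepsilon/6 .$$
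Thus (6) holds. The memory stores a counter and at most $(\ell_0+2)k$ rewards, so $J=n^{O(\ell_0k)}$, as required. ∎

*Proof of Theorem 3.3(iii).* By (d) with $\lambda=1/2$, choose vectors $z_{j,i}$ for $j\le k$ and $i\le D$. Let $\gamma=1-1/(4k)$, and let the state be the time.

In the first $k$ steps the rewards are $z_{j,X_j}$, $j=1,\dots,k$, where $X$ is uniform on $[D]^k$. In the next $k$ steps the agent chooses $a_j\in[D]$ and receives $-z_{j,a_j}$. Multiply the reward at time $t$ by $\gamma^{2k-t}$, and let all later rewards be zero. Then
$$Z=\zeta_X-\zeta_a,\qquad\text{where }\ \zeta_x=\frac{\gamma^{2k}}{4k}\sum_jz_{j,x_j}\ \text{ and }\ \gamma^{2k}\ge\frac12 .$$

Call $x,x'\in[D]^k$ *close* if they differ in fewer than $k/2$ coordinates. If they are not close, then
$$\|\zeta_x-\zeta_{x'}\|\ge\delta:=k^{-1/q}/16 .$$
The fraction of sequences close to a given one is at most $2^kD^{-k/2}\le D^{-k/4}$.

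**Memory.** The policy $a=X$ has $Z=0$. Consider a controller with $J$ memory states. Given its memory at time $k$, the sequence $a$ is independent of $X$. Summing over memory states shows that $a$ is close to $X$ with probability at most $JD^{-k/4}$. If $J\le D^{k/4}/2$, then $E\|Z\|\ge\delta/2>\varepsilon$.

**Evaluations.** Set the first $k$ rewards to zero, and consider the 1-Lipschitz functions
$$u_x(z)=(\delta/2-\|z+\zeta_x\|)_+,\qquad x\in[D]^k .$$
Each has optimal value $\delta/2$. Any two sequences $x$ with $u_x(z)>0$ are close. So, for fixed $z$, such sequences form a fraction at most $D^{-k/4}$.

Draw $x$ uniformly, and compare an algorithm making $Q$ evaluations with its run when every answer is zero. The two runs differ with probability at most $QD^{-k/4}$. The policy produced by the all-zero run has mean value at most $(\delta/2)D^{-k/4}$. The algorithm's mean value is therefore at most $(\delta/2)(Q+1)D^{-k/4}$. If $Q+1\le D^{k/4}/2$, its mean loss is at least $\delta/4>\varepsilon$. ∎

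## 5 Illustration

We evaluate the bounds analytically in three settings. No numerical experiments are reported.

### 5.1 Scenario 1

*Many endpoints.* For the unit ball of a Hilbert space of dimension at least $4m$,
$$\frac1{140\sqrt m}\le\Delta_{\mathbb B}(m)\le\frac{12}{\sqrt m}.$$
Thus $\lceil144/\varepsilon^2\rceil$ revisions suffice for any number of endpoints and any horizon. If the same $d$ endpoints are measured in the $\ell_1$ norm, the coordinate vectors are shattered with margin one. The worst-case error then remains at least $1/70$ for all $m\le d/4$.

### 5.2 Scenario 2

*Smooth images.* Let $K$ be the set of 1-Lipschitz functions from $[0,1]^3$ to $[-1,1]$, with the supremum norm. This is a model for the brain images that motivate [2]. The ambient space is not superreflexive, but Theorem 3.1 depends only on $K$. Evaluating on a grid with $(m+1)^3$ points and applying the maximal inequality used in (7), we obtain
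$$\Delta_K(m)\le12\Big(\frac1m+\sqrt{\frac{2\log(2(m+1)^3)}m}\Big).$$
More generally, (7) shows that $\Delta_K(m)\to0$ for every compact $K$.

### 5.3 Scenario 3

*Survival curves.* Let $K\subset C[0,1]$ be the closed symmetric convex hull of the continuous nonincreasing functions with values in $[0,1]$. Let $y_i$ be such a function that equals one on $[0,i/N]$ and zero from $(i+1)/N$ onward. Let $f_k$ be evaluation at $k/N$. Then $f_k(y_i)=1\{k\le i\}$, and the binary search of Section 4.3 gives
$$\Delta_K(m)\ge1/140\qquad\text{for every }m .$$
Averages of independent survival curves converge uniformly at the root-$n$ rate, yet no fixed number of revisions controls them in the supremum norm. In the $L_2$ norm, the same rewards satisfy $\Delta_K(m)\le12/\sqrt m$.

## 6 Discussion

We have identified the reward sets for which distributional control can be carried out by policies that are stationary apart from boundedly many revisions. For the unit ball of a Banach space the condition is superreflexivity, and in infinite dimensions the exponent is given by the martingale type. When the condition holds, the agent needs to remember only a few randomly chosen rewards, and policy search reduces to ordinary Bellman equations.

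Some gaps remain. The two sides of (2) need not agree up to constants, and they do not determine the rate in a fixed finite dimension. For spaces that have nontrivial Rademacher type but are not superreflexive, we do not know whether the factors of $\log\log n$ in Theorem 3.3(ii) can be removed. Finally, the table in Algorithm 2 is large at high accuracy. Replacing it by a function approximator in $(s,N,y)$, trained on off-policy transitions, is a natural next step.
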